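\documentclass[10pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[sort]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eRad}{\widehat{\mathfrak{R}}}

\title{Rademacher Bounds for Stationary Sequences:\\ A Counterexample and the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The main theorem of McDonald and Shalizi (arXiv:1106.0730) states that
  ordinary Rademacher complexity bounds the expected worst-case generalization
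  error of forecasters of a stationary time series. We cannot give a simpler
  proof of it, because it is false: a two-state Markov chain and two constant
  forecasters violate it. We prove instead the strongest inequality of the same
  form under the same hypotheses. The complexity must be multiplied by an
  explicit factor $\kappa_n\sim\sqrt{\pi n/2}$, which is optimal at every sample
  size $n$. The proof uses one symmetrization and one majority vote, with no
  tangent sequences or trees. It also yields the original inequality for
  independent losses, and a calculable risk bound when a mixing rate is known.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A risk bound tells us how much worse a prediction rule may do on new data than
it did on its training data. If the rule is picked from a class with losses
$\HH$, the quantity to control is $\Gamma_n(\HH)$, the largest amount by which
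a risk in the class exceeds the corresponding average loss on $n$
observations. For independent data this is governed by the Rademacher
complexity $\Rad_n(\HH)$, which measures how well the losses can correlate with
random signs \citep[e.g.][]{BM}:
\begin{equation}
  \label{eq:claim}
  \E[\Gamma_n(\HH)] \leq \Rad_n(\HH).
\end{equation}
The main result of \citet[Thm.~8]{MS} is that \eqref{eq:claim} remains true
when one forecasts a stationary, ergodic time series. From it they derive
high-probability bounds which contain no measure of dependence.

We show that \eqref{eq:claim} is false in that setting, and that the
high-probability bounds are false as stated. A process which rarely changes
state supplies, in effect, a single observation, so $\Gamma_n(\HH)$ is of order
one. The Rademacher complexity assigns a fresh sign to every time step
regardless, so for a finite class it is of order $n^{-1/2}$. We then prove that
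this is the worst that can happen. With $\xi_t$ independent fair signs, every
process satisfies
\[
  \E[\Gamma_n(\HH)] \leq \kappa_n\,\Rad_n(\HH),
  \qquad \kappa_n \equiv \frac{n}{\E|\xi_1+\cdots+\xi_n|},
\]
and stationarity and ergodicity do not permit any smaller factor. If the losses
fall into independent blocks of size at most $m$, the factor drops to
$\kappa_m$. Since $\kappa_1=1$, this includes the classical case.

\S\ref{sec:preliminaries} fixes definitions and introduces the Markov chains
used in our examples. \S\ref{sec:results} gives the counterexample, the
corrected inequality, and their high-probability counterparts.
\S\ref{sec:discussion} credits earlier work, locates the errors in the original
argument, and works through examples.

\section{Time Series, Risk, and Complexity}
\label{sec:preliminaries}

Our definitions of risk and complexity, including their normalizations, are
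those of \citet{MS}.

\paragraph{Notation} The data are a segment $Y_1^n=(Y_1,\ldots,Y_n)$ of a
random sequence $\mathbf{Y}$ with values in $\Y$, and $\Law(W)$ is the law of
$W$. The variables $\xi_1,\xi_2,\ldots$ are independent, uniform on $\{-1,1\}$,
and independent of the data. Put $S_m=\xi_1+\cdots+\xi_m$ and
$\kappa_m=m/\E|S_m|$. Then $\kappa_1=1$, $\kappa_2=\kappa_3=2$ and
$\kappa_4=8/3$. In general
\[
  \sqrt{m}\leq\kappa_m\leq\sqrt{2m},
\]
by Cauchy--Schwarz and by the bound $\E|S_m|\geq\sqrt{m/2}$ of \citet{Szarek}.
The central limit theorem gives $\kappa_m\sim\sqrt{\pi m/2}$.

\subsection{Stationarity, Ergodicity, and Mixing}

The sequence $\mathbf{Y}$ is {\bf stationary} if shifting time leaves its law
unchanged, and {\bf ergodic} if every shift-invariant event has probability $0$
or $1$. The {\bf $\beta$-mixing coefficients} of a stationary sequence are
\[
  \beta(a)=d_{TV}\left(\Law(Y_{-\infty}^0,Y_a^\infty),\
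  \Law(Y_{-\infty}^0)\otimes\Law(Y_a^\infty)\right),
\]
where $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

\begin{definition}[Sticky chain]
  Let $\nu$ be a distribution with full support on a finite set $\Y$, and let
  $0\leq\rho<1$. The {\bf sticky chain} is the stationary Markov chain with
  marginal $\nu$ which, at each step, keeps its value with probability $\rho$
  and otherwise draws a fresh value from $\nu$.
\end{definition}

All transition probabilities are positive, so the chain is ergodic. Given the
past up to time $0$, the law of $Y_a$ is $\rho^a\delta_{Y_0}+(1-\rho^a)\nu$, so
in fact $\beta(a)\leq\rho^a$. The sample $Y_1^n$ is constant with probability
at least $\rho^{n-1}$.

\subsection{Forecast Risk}

A forecaster $g$ predicts $Y_t$ by $g_t(Y_1^{t-1})$ and incurs the loss
$h_t=\ell(Y_t,g_t(Y_1^{t-1}))$. We identify it with its loss sequence
$h=(h_1,h_2,\ldots)$, and write $\HH$ for a non-empty class of such sequences.
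The class has {\bf memory} $d$ if each $h_t$ depends only on $Y_t$ and the $d$
preceding observations.

\begin{definition}[Risk]
  The {\bf risk}, {\bf empirical risk} and {\bf worst-case generalization
  error} are
  \[
    R_n(h)=\frac1n\sum_{t=1}^n\E[h_t],\qquad
    \widehat R_n(h)=\frac1n\sum_{t=1}^n h_t,\qquad
    \Gamma_n(\HH)=\sup_{h\in\HH}\left(R_n(h)-\widehat R_n(h)\right).
  \]
\end{definition}

Each $h_t$ is assumed integrable, so that the risk exists. To ensure
measurability we adopt the usual convention that $\HH$ is countable, or can be
replaced in all suprema by a countable subclass. Every supremum below dominates
an integrable variable, so its expectation is defined, possibly as $+\infty$.

\subsection{Rademacher Complexity}

\begin{definition}[Rademacher complexity]
  The {\bf empirical} and {\bf expected Rademacher complexities} are
  \[
    \eRad_n(\HH)=\E_\xi\left[\sup_{h\in\HH}\frac2n\sum_{t=1}^n\xi_th_t\right],
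    \qquad \Rad_n(\HH)=\E\left[\eRad_n(\HH)\right],
  \]
  where $\E_\xi$ averages over the signs with the data held fixed.
\end{definition}

Restricting the supremum to a single $h$ shows that $\eRad_n(\HH)\geq0$.

\section{Risk Bounds}
\label{sec:results}

We begin with bounds in expectation, first refuting \eqref{eq:claim} and then
correcting it. We next do the same for bounds which hold with high probability.
Proofs not given here are in Appendix~\ref{sec:appendix}.

\subsection{Stationary Rademacher Bounds}
\label{sec:stationary}

By the {\bf binary example} we mean the sticky chain with $\nu$ uniform on
$\{0,1\}$, the loss $\ell(y,y')=\mathbf{1}\{y\neq y'\}$, and the two
forecasters ``always $0$'' and ``always $1$''. The process is stationary and
ergodic, the loss is bounded, and the class has memory $0$. Every assumption of
\citet{MS} is therefore met.

\begin{theorem}[Counterexample]
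  \label{thm:counter}
  In the binary example, $\eRad_n(\HH)=1/\kappa_n\leq n^{-1/2}$ on every sample,
  while $\E[\Gamma_n(\HH)]\geq\rho^{n-1}/2$. Hence, for every $n\geq4$,
  \eqref{eq:claim} fails once $\rho$ is close enough to $1$.
\end{theorem}

\begin{proof}
  Let $X_t=2Y_t-1\in\{-1,1\}$. The two losses at time $t$ are $(1\pm X_t)/2$,
  and both have mean $1/2$. Therefore
  \begin{equation}
    \label{eq:binary}
    \Gamma_n(\HH)=\frac1{2n}\left|\sum_{t=1}^nX_t\right|,\qquad
    \eRad_n(\HH)=\frac1n\,\E_\xi\left[S_n+\left|\sum_{t=1}^n\xi_tX_t\right|\right]
    =\frac{\E|S_n|}{n},
  \end{equation}
  because, for fixed data, the $\xi_tX_t$ are again independent fair signs. With
  probability at least $\rho^{n-1}$ the sample is constant, and then
  $\Gamma_n(\HH)=1/2$. Finally, $\kappa_n>2$ for all $n\geq4$.
\end{proof}

Our main positive result says exactly how much must be conceded. Call disjoint
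sets $B_1,\ldots,B_k\subseteq\{1,\ldots,n\}$ {\bf independent blocks} if the
$k$ arrays $(h_t)_{t\in B_j,\,h\in\HH}$ are mutually independent. A single
block always qualifies.

\begin{theorem}[Sharp bound]
  \label{thm:sharp}
  For every process and every class $\HH$,
  \begin{equation}
    \label{eq:sharp}
    \E[\Gamma_n(\HH)]\leq\kappa_n\,\Rad_n(\HH).
  \end{equation}
  For no $n$ can $\kappa_n$ be replaced by a smaller number, even for stationary
  ergodic finite-state Markov chains, constant forecasters and $0$--$1$ loss. If
  $\{1,\ldots,n\}$ can be partitioned into independent blocks of size at most
  $m$, then \eqref{eq:sharp} holds with $\kappa_m$ in place of $\kappa_n$.
\end{theorem}

Symmetrization entitles us to one random sign per independent block, whereas
the Rademacher complexity has one per time step. To connect the two, we let the
signs in each block elect the sign of that block. Given disjoint sets
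$B_1,\ldots,B_k$, not necessarily covering $\{1,\ldots,n\}$, put
$W_j(h)=\sum_{t\in B_j}h_t$ and
\begin{equation}
  \label{eq:phipsi}
  \Phi=\sup_{h\in\HH}\frac1n\sum_{j=1}^k\left(\E[W_j(h)]-W_j(h)\right),\qquad
  \Psi=\E_\sigma\left[\sup_{h\in\HH}\frac2n\sum_{j=1}^k\sigma_jW_j(h)\right],
\end{equation}
where the $\sigma_j$ are independent fair signs, independent of the data.

\begin{lemma}
  \label{lem:blocks}
  (a) If $W_1,\ldots,W_k$ are independent, then $\E[\Phi]\leq\E[\Psi]$.
  (b) If $|B_j|\leq m$ for all $j$, then $\Psi\leq\kappa_m\eRad_n(\HH)$ on every
  sample.
\end{lemma}

\begin{proof}
  (a) This is the classical argument. Let $(W_j')$ be an independent copy of
  $(W_j)$. Exchanging $W_j$ with $W_j'$, for any set of indices $j$, preserves
  the joint law. Using Jensen's inequality, then this symmetry, and then
  splitting the supremum in two,
  \[
    \E[\Phi]\leq\E\left[\sup_h\frac1n\sum_j\left(W_j'(h)-W_j(h)\right)\right]
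    =\E\left[\sup_h\frac1n\sum_j\sigma_j\left(W_j'(h)-W_j(h)\right)\right]
    \leq\E[\Psi].
  \]

  (b) Hold the data fixed. Pad each list $(\xi_t)_{t\in B_j}$ to length $m$ with
  fresh fair signs, and let $\sigma_j$ be its majority, with ties broken by a
  fresh fair coin. These $\sigma_j$ are independent fair signs. For $t\in B_j$,
  symmetry among the $m$ voters gives $\E[\xi_t\sigma_j]=\E|S_m|/m=1/\kappa_m$.
  Since $\E[\xi_t]=0$, and $(\xi_t,\sigma_j)$ is independent of the other
  majorities, it follows that $\E[\xi_t\mid\sigma]=\sigma_j/\kappa_m$. For $t$
  in no block, $\E[\xi_t\mid\sigma]=0$. Thus, for every $h$,
  \[
    \sum_j\sigma_jW_j(h)
    =\kappa_m\,\E\left[\sum_{t=1}^n\xi_th_t\,\middle|\,\sigma\right]
    \leq\kappa_m\,\E\left[\sup_{h'\in\HH}\sum_{t=1}^n\xi_th'_t\,\middle|\,\sigma\right].
  \]
  Take the supremum over $h$, average over $\sigma$, and multiply by $2/n$.
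\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sharp}]
  When the blocks partition $\{1,\ldots,n\}$ we have $\Phi=\Gamma_n(\HH)$, so
  Lem.~\ref{lem:blocks} gives the last assertion. The single block
  $\{1,\ldots,n\}$ gives \eqref{eq:sharp}.

  For optimality, take the sticky chain with $\nu$ uniform on $N\geq2$ states,
  the $N$ constant forecasters, and $0$--$1$ loss. Every risk equals $1-1/N$. On
  a constant sample, one forecaster always has loss $0$ and the others always
  have loss $1$, so
  \[
    \Gamma_n(\HH)=1-\frac1N,\qquad
    \eRad_n(\HH)=\frac2n\,\E[\max(0,S_n)]=\frac1{\kappa_n}.
  \]
  On any sample both quantities lie in $[-2,2]$, and the probability of a
  constant sample tends to $1$ as $\rho\to1$. Hence
  $\E[\Gamma_n(\HH)]/\Rad_n(\HH)\to(1-1/N)\kappa_n$. Now let $N\to\infty$.
\end{proof}

One might hope to rescue \eqref{eq:claim} by allowing a constant which depends
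on the process and the class, or by centering each loss at its conditional
mean, that is, by replacing $\Gamma_n(\HH)$ with
\[
  \Gamma_n^{c}(\HH)=\sup_{h\in\HH}\frac1n\sum_{t=1}^n
  \left(\E[h_t\mid Y_1^{t-1}]-h_t\right).
\]
Neither change works. When forecasters may use the whole past, as they may in
\citet{MS}, even independence of the observations is not enough.

\begin{proposition}
  \label{prop:memory}
  Let the $Y_t$ be independent fair bits, with forecasts in $\Y=[0,1]$ and loss
  $|y-y'|$. There is a countable class $\HH$ such that, for every $n$ and every
  sample,
  \[
    \Gamma_n(\HH)=\Gamma_n^c(\HH)=\frac12
    \qquad\text{and}\qquad \eRad_n(\HH)\leq\frac3{\sqrt n}.
  \]
\end{proposition}

\subsection{Empirical Rademacher Bounds}
\label{sec:empirical}

\citet[Thms.~9 and 11, Cors.~10 and 12]{MS} assert that, with probability at
least $1-\delta$, the risk is at most the empirical risk, plus $\Rad_n(\HH)$ or
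$\eRad_n(\HH)$, plus $C/\sqrt n$. Their $C$ depends only on $\delta$ and either
a bound on the loss or constants $c,\tau$ satisfying
\begin{equation}
  \label{eq:tail}
  \E\left[\exp\left(\Gamma_n(\HH)^2/c^2\right)-1\,\middle|\,Y_0^t\right]\leq\tau
  \quad\text{for all }t.
\end{equation}
In the binary example the two complexities coincide, the loss is at most $1$,
and \eqref{eq:tail} holds with $c=1/2$ and $\tau=e-1$ for all $\rho$ and $n$.
The next result therefore refutes all four statements. It does so even for one
fixed forecaster, and even if $n$ is required to be large in a way that depends
on the process.

\begin{theorem}
  \label{thm:hp-false}
  In the binary example, let $h$ be the loss of ``always $0$''. For every $C>0$
  and $0<\delta<1/2$ there is a $\rho<1$ such that
  \[
    \liminf_{n\to\infty}\
    \P\left(R_n(h)>\widehat R_n(h)+\eRad_n(\HH)+\frac C{\sqrt n}\right)>\delta.
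  \]
\end{theorem}

A different formula would not help. Under stationarity and ergodicity alone, a
forecaster which has never erred cannot be certified to have small risk, however
long its record.

\begin{proposition}
  \label{prop:impossible}
  Fix $n$ and $0<\delta<1$, and let $h$ be the $0$--$1$ loss of ``always $0$''.
  If $U:\{0,1\}^n\to\mathbb{R}$ satisfies $\P(R_n(h)\leq U(Y_1^n))\geq1-\delta$
  for every sticky chain on $\{0,1\}$, then $U(0,\ldots,0)\geq1-\delta$.
\end{proposition}

Some further assumption is thus unavoidable. Given a mixing rate,
Lem.~\ref{lem:blocks} supplies a bound in terms of the ordinary empirical
complexity of the observed path.

\begin{theorem}[Empirical bound under mixing]
  \label{thm:mixing}
  Let $\mathbf{Y}$ be stationary, and let $\HH$ have memory $d$ and losses in
  $[0,M]$. Fix an integer $m$ with $d<m<n$, and $0<\delta<1$. With probability
  at least $1-\delta-(n/m)\beta(m-d+1)$, simultaneously for all $h\in\HH$,
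  \[
    R_n(h)\leq\widehat R_n(h)+2\kappa_m\,\eRad_n(\HH)
    +3M\sqrt{\frac{m\log(2/\delta)}{n}}.
  \]
\end{theorem}

\subsection{Necessary Probabilistic Tools}
\label{sec:tools}

The proofs in the appendix rely on three standard results.

\begin{lemma}[\citealt{McDiarmid}]
  \label{lem:mcd}
  Let $F$ be a measurable function of independent $W_1,\ldots,W_k$ which changes
  by at most $c_j$ when only its $j$th argument changes. For $0<\eta<1$, with
  probability at least $1-\eta$,
  $F\leq\E[F]+\sqrt{\tfrac12\log(1/\eta)\sum_jc_j^2}$.
\end{lemma}

\begin{lemma}[Central limit theorem; \citealt{Billingsley}, \S27]
  \label{lem:clt}
  Let $X_t=f(Y_t)$ have mean zero, where $\mathbf{Y}$ is a stationary
  finite-state Markov chain with positive transition probabilities. If
  $v=\sum_{k\in\mathbb{Z}}\E[X_0X_k]>0$, then $n^{-1/2}\sum_{t=1}^nX_t$
  converges in law to $N(0,v)$, and its variance converges to $v$.
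\end{lemma}

\begin{lemma}[$L^2$ maximal inequality; \citealt{Doob}]
  \label{lem:doob}
  $\E[\max_{j\leq n}S_j^2]\leq4\E[S_n^2]=4n$.
\end{lemma}

\section{Discussion}
\label{sec:discussion}

We now place these results in the literature, explain where the original
argument breaks down, and evaluate the bounds on particular chains.

\subsection{Relationship with Existing Work}
\label{sec:related}

\begin{table}[tb]
  \caption{What replaces \eqref{eq:claim} under various assumptions.}
  \label{tab:comparison}
  \medskip
  \centering\small
  \begin{tabular}{llll}
    \hline
    Assumptions & Reference & Controls & Complexity term\\
    \hline
    Independent losses & \citet{BM} & $\Gamma_n$ & $\Rad_n$\\
    Independent blocks of size $\leq m$ & Thm.~\ref{thm:sharp} & $\Gamma_n$ & $\kappa_m\Rad_n$\\
    $\beta$-mixing, finite memory & \citet{MR} & $\Gamma_n$ & Rademacher, on a subsample\\
    $\beta$-mixing, finite memory & Thm.~\ref{thm:mixing} & $\Gamma_n$ & $2\kappa_m\eRad_n$\\
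    Stationary ergodic, or none & Thm.~\ref{thm:sharp} & $\Gamma_n$ & $\kappa_n\Rad_n$ (optimal)\\
    None & \citet{RST} & $\Gamma_n^c$ & Sequential Rademacher\\
    \hline
  \end{tabular}
\end{table}

Table~\ref{tab:comparison} summarizes the comparison. The proof of
\eqref{eq:claim} in \citet{MS} uses a tangent sequence. Given the data, one
draws each $\widetilde Y_t$ independently from $\Law(Y_t\mid Y_1^{t-1})$ and
sets $\widetilde h_t=\ell(\widetilde Y_t,g_t(Y_1^{t-1}))$. The argument then
amounts to the two inequalities
\[
  \E[\Gamma_n(\HH)]\leq T_n\leq\Rad_n(\HH),\qquad\text{where}\quad
  T_n\equiv\E\left[\sup_{h\in\HH}\frac1n\sum_{t=1}^n(\widetilde h_t-h_t)\right].
\]
Both can fail. The first is attributed to Jensen's inequality, but the tangent
sequence depends on the data, and what Jensen's inequality actually gives is
$\E[\Gamma_n^c(\HH)]\leq T_n$. In the binary example,
$T_n=(2n)^{-1}\E|\sum_t(\widetilde X_t-X_t)|$ with
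$\widetilde X_t=2\widetilde Y_t-1$. The summands are martingale differences
with variance at most $2$, so $T_n\leq(2n)^{-1/2}$, whereas
$\E[\Gamma_n(\HH)]\to1/2$ as $\rho\to1$. The second inequality fails in
Prop.~\ref{prop:memory} for $n>36$, since there
$T_n\geq\E[\Gamma_n^c(\HH)]=1/2$. Exchanging $Y_t$ with $\widetilde Y_t$ alters
the history seen by later forecasts, so it does more than flip the sign of one
term.

The high-probability bounds have a further problem of scale. Under
\eqref{eq:tail}, the martingale inequality of \citet[Thm.~14]{MS} gives
deviations of order $c\sqrt n$, not $c/\sqrt n$. One of their appendix proofs
instead takes \eqref{eq:tail} to be assumed of $n\Gamma_n(\HH)$. On that
reading their Thms.~9 and 11 do hold for large $n$, and have a one-line proof.
Markov's inequality gives
$\Gamma_n(\HH)\leq(c/n)\sqrt{\log((\tau+1)/\delta)}$ with probability at least
$1-\delta$, which is below their confidence terms once $n\log(1/\delta)\geq1$,
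and the complexity terms are non-negative. But with $c$ and $\tau$ fixed, that
hypothesis excludes even independent coin flips, for which $n\Gamma_n(\HH)$ in
\eqref{eq:binary} is of order $\sqrt n$.

The preprint of \citet[Thm.~5]{Lauer} also states a Rademacher bound on $R_n$
with no assumption on dependence. In the binary example its two complexity
terms sum to $1/\kappa_n$, so Thm.~\ref{thm:hp-false} contradicts that
statement as well.

The phenomena behind our negative results are well known. The ergodic theorem
has no universal rate \citep{Krengel}, although uniform convergence without a
rate does hold for VC classes under ergodic sampling \citep{AN}.
Prop.~\ref{prop:impossible} is an argument in the style of \citet{BS}.
Prop.~\ref{prop:memory} adapts to forecasting the familiar binary-tree
constructions which separate sequential from ordinary complexity \citep{RST}
and show that decoupling fails in the supremum norm \citep[see][]{CV}.

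The ingredients of the positive results are also classical.
Lem.~\ref{lem:blocks}(a) is ordinary symmetrization, and complexities with one
sign per block appear in \citet{BP}. Conditioning on a sign, as in
Lem.~\ref{lem:blocks}(b), is the usual way of comparing Rademacher with
Gaussian averages \citep[Ch.~4]{LT}, and $1/\kappa_m$ is the degree-one Fourier
coefficient of majority \citep{OD}. Thm.~\ref{thm:mixing} uses the
independent-block method of \citet{Yu}. Its closest predecessor is the bound of
\citet{MR}, which evaluates the complexity on a subsample, and we do not claim
to improve their rate. We know of no earlier explicit refutation of the theorem
of \citet{MS}, and of no earlier determination of the optimal factor in
\eqref{eq:sharp}.

\subsection{Examples}
\label{sec:examples}

A violation of \eqref{eq:claim} does not need extreme dependence. To illustrate
tangent sequences, \citet{MS} describe in a footnote the symmetric binary chain
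which repeats its last value with probability $0.9$. This is the sticky chain
of our binary example with $\rho=0.8$. Take $n=4$. All four values agree with
probability $0.9^3=0.729$, and exactly three agree with probability
$2(0.9)^2(0.1)+2(0.9)(0.1)^2=0.18$. By \eqref{eq:binary},
\[
  \E[\Gamma_4(\HH)]=\frac{0.729}{2}+\frac{0.18}{4}=0.4095
  \;>\;0.375=\Rad_4(\HH).
\]
The violation persists in large samples. As shown after the proof of
Thm.~\ref{thm:hp-false}, the binary example has
\begin{equation}
  \label{eq:ratio}
  \lim_{n\to\infty}\frac{\E[\Gamma_n(\HH)]}{\Rad_n(\HH)}
  =\frac12\sqrt{\frac{1+\rho}{1-\rho}},
\end{equation}
which equals $3/2$ at $\rho=0.8$ and exceeds $1$ whenever $\rho>3/5$.

To apply Thm.~\ref{thm:mixing}, suppose that $\beta(a)\leq\rho^a$ for a known
$\rho<1$, and take $m=d+\lceil\log(n/\delta)/(1-\rho)\rceil$. Provided $m<n$,
the bound holds with probability at least $1-2\delta$, and every term on its
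right side can be computed from the data. In the binary example with $\delta$
fixed, it bounds $\Gamma_n(\HH)$ by a quantity of order
$\sqrt{\log n/(n(1-\rho))}$. By \eqref{eq:ratio}, this is the correct order in
both $n$ and $\rho$, apart from the factor $\sqrt{\log n}$.

\subsection{Conclusion}

Ordinary Rademacher complexity does not by itself control generalization for
stationary ergodic sequences. It depends only on the set of loss vectors on the
observed path, and so cannot tell how much independent information that path
contains. The missing factor is $\kappa_m$ when dependence is confined to
blocks of size $m$. It ranges from $1$ for independent losses to about
$\sqrt{\pi n/2}$ when only stationarity and ergodicity are known. At that
extreme the bound need not tend to zero, and Thm.~\ref{thm:counter} shows that
no bound valid for all such processes can. Useful guarantees require a
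quantitative assumption on dependence, or a change to both conditional risk and
a stronger notion of complexity.

\begin{thebibliography}{99}

\bibitem[Adams and Nobel(2010)]{AN}
{\sc Adams, T.~M., and Nobel, A.~B.} (2010), ``Uniform convergence of
Vapnik--Chervonenkis classes under ergodic sampling,'' \emph{Annals of
Probability}, {\bf 38}, 1345--1367.

\bibitem[Bahadur and Savage(1956)]{BS}
{\sc Bahadur, R.~R., and Savage, L.~J.} (1956), ``The nonexistence of certain
statistical procedures in nonparametric problems,'' \emph{Annals of
Mathematical Statistics}, {\bf 27}, 1115--1122.

\bibitem[Bartlett and Mendelson(2002)]{BM}
{\sc Bartlett, P.~L., and Mendelson, S.} (2002), ``Rademacher and Gaussian
complexities: Risk bounds and structural results,'' \emph{Journal of Machine
Learning Research}, {\bf 3}, 463--482.

\bibitem[Bertail and Portier(2018)]{BP}
{\sc Bertail, P., and Portier, F.} (2018), ``Rademacher complexity for Markov
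chains: Applications to kernel smoothing and Metropolis--Hastings,''
arXiv:1806.02107.

\bibitem[Billingsley(1995)]{Billingsley}
{\sc Billingsley, P.} (1995), \emph{Probability and Measure}, Wiley, New York,
third edn.

\bibitem[Cox and Veraar(2008)]{CV}
{\sc Cox, S., and Veraar, M.} (2008), ``Some remarks on tangent martingale
difference sequences in $L^1$-spaces,'' arXiv:0801.0695.

\bibitem[Doob(1953)]{Doob}
{\sc Doob, J.~L.} (1953), \emph{Stochastic Processes}, Wiley, New York.

\bibitem[Krengel(1978)]{Krengel}
{\sc Krengel, U.} (1978), ``On the speed of convergence in the ergodic
theorem,'' \emph{Monatshefte f\"ur Mathematik}, {\bf 86}, 3--6.

\bibitem[Lauer(2023)]{Lauer}
{\sc Lauer, F.} (2023), ``Uniform risk bounds for learning with dependent data
sequences,'' arXiv:2303.11650.

\bibitem[Ledoux and Talagrand(1991)]{LT}
{\sc Ledoux, M., and Talagrand, M.} (1991), \emph{Probability in Banach
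Spaces}, Springer, Berlin.

\bibitem[McDiarmid(1989)]{McDiarmid}
{\sc McDiarmid, C.} (1989), ``On the method of bounded differences,'' in
\emph{Surveys in Combinatorics}, ed. J.~Siemons, pp. 148--188, Cambridge
University Press.

\bibitem[McDonald and Shalizi(2011)]{MS}
{\sc McDonald, D.~J., and Shalizi, C.~R.} (2011), ``Rademacher complexity of
stationary sequences,'' arXiv:1106.0730. First posted June 2011; statement
numbers refer to the version with this title.

\bibitem[Mohri and Rostamizadeh(2009)]{MR}
{\sc Mohri, M., and Rostamizadeh, A.} (2009), ``Rademacher complexity bounds
for non-i.i.d.\ processes,'' in \emph{Advances in Neural Information Processing
Systems 21}, pp. 1097--1104.

\bibitem[O'Donnell(2014)]{OD}
{\sc O'Donnell, R.} (2014), \emph{Analysis of Boolean Functions}, Cambridge
University Press.

\bibitem[Rakhlin et~al.(2015)]{RST}
{\sc Rakhlin, A., Sridharan, K., and Tewari, A.} (2015), ``Sequential
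complexities and uniform martingale laws of large numbers,'' \emph{Probability
Theory and Related Fields}, {\bf 161}, 111--153.

\bibitem[Szarek(1976)]{Szarek}
{\sc Szarek, S.~J.} (1976), ``On the best constants in the Khinchin
inequality,'' \emph{Studia Mathematica}, {\bf 58}, 197--208.

\bibitem[Yu(1994)]{Yu}
{\sc Yu, B.} (1994), ``Rates of convergence for empirical processes of
stationary mixing sequences,'' \emph{Annals of Probability}, {\bf 22}, 94--116.

\end{thebibliography}

\appendix

\section{Additional Proofs}
\label{sec:appendix}

\begin{proof}[Proof of Prop.~\ref{prop:memory}]
  Let $\theta$ range over the binary sequences with finitely many ones, a
  countable set. Forecaster $\theta$ predicts $\theta_t$ at time $t$ if
  $Y_1^{t-1}=\theta_1^{t-1}$, and predicts $1/2$ otherwise. In either case
  $\E[h_t\mid Y_1^{t-1}]=1/2$, so also $\E[h_t]=1/2$. Losses are non-negative,
  and some $\theta$ begins with $Y_1^n$ and incurs no loss up to time $n$. Hence
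  $\Gamma_n(\HH)=\Gamma_n^c(\HH)=1/2$.

  On any sample, each vector $(2h_t-1)_{t\leq n}$ is either $(-1,\ldots,-1)$, or
  consists of $j<n$ entries $-1$, then one entry $+1$, then zeros. Thus
  $\sum_t\xi_t(2h_t-1)$ equals $-S_n$ or $-S_j+\xi_{j+1}$, where $S_0=0$. Since
  $\E[S_n]=0$, Lem.~\ref{lem:doob} and Cauchy--Schwarz give
  \[
    \eRad_n(\HH)=\frac1n\,\E_\xi\left[\sup_h\sum_{t=1}^n\xi_t(2h_t-1)\right]
    \leq\frac{1+\E[\max_{j\leq n}|S_j|]}{n}
    \leq\frac{1+2\sqrt n}{n}\leq\frac3{\sqrt n}.\qedhere
  \]
\end{proof}

Each fixed forecaster in this class errs eventually, almost surely, and has
loss $1/2$ from then on. Its average loss therefore converges to its risk, as
\citet{MS} require of models with infinite memory.

\begin{proof}[Proof of Thm.~\ref{thm:hp-false}]
  With $X_t=2Y_t-1$ we have $\E[X_{t+1}\mid Y_{-\infty}^t]=\rho X_t$, so
  $\E[X_0X_k]=\rho^{|k|}$. Lem.~\ref{lem:clt} applies with
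  $v=(1+\rho)/(1-\rho)$, and shows that
  \[
    \sqrt n\left(R_n(h)-\widehat R_n(h)\right)=-\frac1{2\sqrt n}\sum_{t=1}^nX_t
  \]
  converges in law to $\sqrt v\,G/2$, where $G$ is standard normal. By
  Thm.~\ref{thm:counter}, $\sqrt n\,\eRad_n(\HH)\leq1$. The limit inferior in
  the theorem is therefore at least $\P(G>2(C+1)/\sqrt v)$, which tends to $1/2$
  as $\rho\to1$.
\end{proof}

The variances of $n^{-1/2}\sum_tX_t$ and $n^{-1/2}S_n$ are bounded, so their
first absolute moments converge along with their laws. By \eqref{eq:binary},
$\sqrt n\,\E[\Gamma_n(\HH)]\to\sqrt v\,\E|G|/2$ and
$\sqrt n\,\Rad_n(\HH)\to\E|G|$. This proves \eqref{eq:ratio}.

\begin{proof}[Proof of Prop.~\ref{prop:impossible}]
  Take any $0<q<1-\delta$ and let $\nu(1)=q$, so that $R_n(h)=q$. The all-zero
  sample has probability at least $(1-q)\rho^{n-1}$, which exceeds $\delta$ for
  $\rho$ near $1$. The bound must then be correct on that sample, so
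  $U(0,\ldots,0)\geq q$. Let $q$ increase to $1-\delta$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:mixing}]
  Cut $\{1,\ldots,n\}$ into $\lceil n/m\rceil$ consecutive blocks of length $m$,
  the last possibly shorter. The odd-numbered blocks form family $1$ and the
  even-numbered blocks form family $2$. Let family $i$ have $k_i$ blocks and
  $n_i$ time points, and define $\Phi_i,\Psi_i$ from it by \eqref{eq:phipsi}.
  Splitting the supremum and applying Lem.~\ref{lem:blocks}(b),
  \begin{equation}
    \label{eq:split}
    \Gamma_n(\HH)\leq\Phi_1+\Phi_2
    \leq2\kappa_m\eRad_n(\HH)+(\Phi_1-\Psi_1)+(\Phi_2-\Psi_2).
  \end{equation}

  Fix $i$, and list the blocks of family $i$ in order as $B_1,\ldots,B_{k_i}$.
  Then $F=\Phi_i-\Psi_i$ is a function of the block sums
  $W_j\in[0,M|B_j|]^{\HH}$. Changing $W_j$ alone changes $\Phi_i$ by at most
  $M|B_j|/n$ and $\Psi_i$ by at most twice that. So $F$ has bounded differences
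  $c_j=3M|B_j|/n$, with $\sum_jc_j^2\leq9M^2mn_i/n^2$. If the $W_j$ were
  independent with their actual marginal laws, Lem.~\ref{lem:blocks}(a) would
  give $\E[F]\leq0$, and Lem.~\ref{lem:mcd} would give
  \[
    \P(F>\epsilon_i)\leq\frac\delta2,\qquad
    \epsilon_i\equiv\frac{3M}{n}\sqrt{\frac{mn_i\log(2/\delta)}{2}}.
  \]

  It remains to pay for dependence. Write $b=\beta(m-d+1)$. If $B_{j-1}$ ends at
  time $s$, then $B_j$ starts at time $s+m+1$. Hence $W_1,\ldots,W_{j-1}$ are
  functions of $Y_{-\infty}^s$, while $W_j$ is a function of
  $Y_{s+m-d+1}^\infty$. By stationarity,
  \[
    d_{TV}\left(\Law(W_1,\ldots,W_j),\
    \Law(W_1,\ldots,W_{j-1})\otimes\Law(W_j)\right)\leq b.
  \]
  Taking the product of two laws with a common factor does not change their
  distance. By induction and the triangle inequality, the joint law of the $W_j$
  is therefore within $(k_i-1)b$ of the product of its marginals. For the actual
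  process, then, $\P(\Phi_i-\Psi_i>\epsilon_i)\leq\delta/2+(k_i-1)b$.

  Finally, $k_1+k_2-2\leq n/m$, and $\sqrt{n_1}+\sqrt{n_2}\leq\sqrt{2n}$ gives
  $\epsilon_1+\epsilon_2\leq3M\sqrt{m\log(2/\delta)/n}$. A union bound over
  $i=1,2$ in \eqref{eq:split} completes the proof.
\end{proof}

\end{document}
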